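# Pathwise Prob-GParareal Is Asymptotically Bayes-Optimal among Parallel-in-Time Solvers in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Prob-GParareal places a Gaussian process (GP) prior on the difference between a fine and a coarse solver, and runs the fine solver only at the mean of a particle ensemble. We determine what the best parallel-in-time algorithm can achieve on average under this prior (Gaussian kernel, independent coordinates, known hyperparameters), when the number of time intervals is fixed and the dimension $d$ and the ensemble size grow. For every $C^1$ coarse solver with a dimension-free Lipschitz constant, a pathwise variant of Prob-GParareal is asymptotically optimal after each iteration, among all adaptive randomized algorithms with the same number of parallel rounds and $o(d)$ fine evaluations. More generally, $O(d^r)$ evaluations near the ensemble means do as well as any $o(d^{r+1})$ evaluations. For linear coarse solvers with convergent normalized traces, we compute the optimal error exactly. For scaled orthogonal coarse solvers of transport type, we find the optimal speedup with $o(d)$ evaluations in the unstable regime, as first $d$ and then the horizon tend to infinity, and show that classical Parareal attains it. For these coarse solvers, the original Prob-GParareal update is also asymptotically optimal, and its ensemble spread matches its squared error.

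## 1. Introduction

Parallel-in-time (PinT) methods replace a long chain of expensive time steps by a few rounds of concurrent ones. Parareal (Lions et al., 2001) does so by correcting a cheap coarse solver with fine solver evaluations from the previous iteration. GParareal (Pentland et al., 2023) learns the correction from all past evaluations with a GP, and nnGParareal (Gattiglio et al., 2024) keeps only a few nearest neighbors.

Probabilistic numerics treats such computations as inference problems. Prob-GParareal (Gattiglio et al., 2026) propagates the uncertainty of the GP with a particle ensemble, while Bosch et al. (2024) take a route based on Kalman smoothing. A prior also defines a best algorithm, namely the one with least expected error (Diaconis, 1988; Cockayne et al., 2019). For a PinT solver, finding it is a nonlinear adaptive design problem, because the useful evaluation points depend on the unknown solution.

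Several questions raised by Prob-GParareal are instances of this problem. The method evaluates the fine solver only at ensemble means, which its authors describe as a limitation imposed by cost. Would more processors, or better chosen points, help? How much can learning gain over Parareal at the dimensions of discretized PDEs? Why does the ensemble appear calibrated before convergence?

**Contribution.** We answer these questions in high dimension, on average over the Gaussian-kernel prior of Prob-GParareal. Asymptotic statements keep the number $N$ of intervals, the prior amplitude and the Lipschitz constant of the coarse solver fixed, and let the dimension $d$ and the number $n$ of particles grow.

- *Optimality.* Let each particle follow one function drawn from the posterior. Then no algorithm with the same number of rounds and $Q$ fine evaluations lowers the mean squared error (MSE) by more than $O((Q+1)/d+1/n)$. The coarse solver may be nonlinear, and the constants are explicit (Theorem 4).
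- *Parareal as a Bayes rule.* The resulting posterior mean asymptotically obeys a damped Parareal recursion (Corollary 6).
- *Value of additional processors.* For every fixed $r$, a design with $O(d^r)$ evaluations is asymptotically optimal among all algorithms with $o(d^{r+1})$ evaluations (Theorem 7).
- *Exact error and speedup.* For linear coarse solvers, an explicit recursion gives the optimal error (Theorem 9). For those of transport type, it gives the optimal speedup as $d\to\infty$ and then $N\to\infty$ (Theorem 11).
- *Calibration.* For coarse solvers of transport type, the original update rule is asymptotically optimal and reports the correct total variance at every iteration $k\ge1$ (Theorem 12).

Earlier analyses concern particular methods. Gander and Hairer (2008) bound the error of Parareal. Pentland et al. (2023) and Gattiglio et al. (2026) give upper bounds in terms of fill distances. Gonzalez et al. (2025) and Lu et al. (2026) relate stability to the conditioning of residual minimization. We know of no earlier result that identifies a Bayes-optimal PinT algorithm.

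The closest result in spirit is the optimality of Bayes approximate message passing among first-order estimation methods (Celentano et al., 2020; Montanari and Wu, 2022). Error plateaus between powers of $d$ are known for kernel regression with random designs (Ghorbani et al., 2021). Deterministic limits for iterations on Gaussian random functions appear in Sompolinsky et al. (1988) and Benning and Döring (2026). Our comparison of algorithms does not pass through such a limit. It uses a Poincaré inequality along adaptively chosen directions, which is why it covers general coarse solvers.

Section 2 recalls the existing algorithms and Section 3 defines the pathwise variant. Section 4 states the results and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Background: Parareal and Prob-GParareal

Let $\mathscr F_i,\mathscr G_i:\mathbb R^d\to\mathbb R^d$ be the fine and coarse solvers on the $i$th interval, and let $f_i=\mathscr F_i-\mathscr G_i$. Given a deterministic $u_0$, the target is the trajectory
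$$u_{i+1}=\mathscr F_i(u_i),\qquad i=0,\dots,N-1.$$
Parareal starts from the coarse trajectory and iterates
$$u^{\rm P}_{i+1,k}=\mathscr G_i(u^{\rm P}_{i,k})+f_i(u^{\rm P}_{i,k-1}),\qquad u^{\rm P}_{0,k}=u_0.\tag{1}$$

We model the $d$ coordinates of the correction as independent centered GPs with covariance
$$K\big((i,u),(j,u')\big)=\frac{s^2}{d}\,R_{ij}\,e^{-\|u-u'\|^2/2},\tag{2}$$
where $s>0$ and $R$ is an $N\times N$ correlation matrix. The choice $R_{ij}\equiv1$ is the autonomous prior of Prob-GParareal with hyperparameters shared across coordinates. The choice $R=I$ gives a separate GP on each interval.

Any Gaussian kernel $\sigma_{\rm o}^2\exp(-\|u-u'\|^2/\sigma_{\rm i}^2)$ takes the form (2) after rescaling the state, with $s^2=2d\sigma_{\rm o}^2/\sigma_{\rm i}^2$. Since $\mathbb E\|Df_i(u)y\|^2=s^2\|y\|^2$, the amplitude $s$ is the root mean square Lipschitz constant of the correction.

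The *original* Prob-GParareal update also starts from the coarse trajectory. At iteration $k\ge1$, it evaluates the fine solver at the previous ensemble means and moves each particle by
$$U_{i+1}=\mathscr G_i(U_i)+\mu_{i,k}(U_i)+\sigma_{i,k}(U_i)\,\xi_i .\tag{3}$$
Here $\mu_{i,k}$ and $\sigma_{i,k}^2$ are the posterior mean and coordinate variance of $f_i$ given all evaluations so far, and the $\xi_i\sim\mathcal N(0,I_d)$ are independent. Throughout, we use no nugget and do not freeze converged intervals.

## 3. Pathwise Prob-GParareal

### 3.1 Derivation

Rule (3) ignores the posterior correlation between the corrections that one particle meets at different times. This can underestimate uncertainty (Hewing et al., 2020). We therefore give each particle one posterior function. If $R=I$, this coincides with (3). We also start from prior samples instead of the coarse trajectory. The particles are then exact posterior draws of the trajectory at every iteration (Appendix A.1).

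### 3.2 Algorithm

**Algorithm 1 (Pathwise Prob-GParareal of order $r$).** Set $\mathcal D_0=\emptyset$. For $k=0,1,\dots$:

1. Draw $n$ independent samples $f^{(1)},\dots,f^{(n)}$ from the GP posterior given $\mathcal D_k$.
2. Set $U^{(l)}_{0,k}=u_0$ and $U^{(l)}_{i+1,k}=(\mathscr G_i+f_i^{(l)})(U^{(l)}_{i,k})$. Let $\bar u_{i,k}=\frac1n\sum_l U^{(l)}_{i,k}$.
3. In parallel, evaluate $f_i(\bar u_{i,k}+h\alpha)$ for all $i<N$ and all $\alpha\in\mathbb N_0^d$ with $|\alpha|\le r$. Add the results to $\mathcal D_k$ to obtain $\mathcal D_{k+1}$.

The main case is $r=0$, where Step 3 uses only the ensemble means. For $r\ge1$, the width $h$ is fixed in Section 4.2.

### 3.3 Computational complexity

Iteration $k$ is available after $k$ rounds of $N\binom{d+r}{r}$ fine evaluations. For $r=0$, this is the same count as for Parareal. The sampled functions need not be stored, since each particle can be conditioned on its own earlier draws. We compare Algorithm 1 with the following class.

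**Definition 1.** A *$(k,Q)$-algorithm* works in $k$ rounds. In each round it selects pairs $(i,u)$, as a measurable function of earlier answers and of a random seed independent of $f$, and receives the values $\mathscr F_i(u)$. It makes at most $Q$ evaluations in total and then returns an estimate. Coarse solves and all other computations are free.

## 4. Theoretical analysis

### 4.1 Notation

We write $\|\cdot\|$ for Hilbert space norms of vectors and tensors, and for operator norms of matrices and linear maps. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Let $\mathcal S_k$ be the $\sigma$-field generated by $\mathcal D_k$ and all random seeds, and let $m_{i,k}=\mathbb E[u_i\mid\mathcal S_k]$.

An *observable* is a $C^1$ map $g$ from $\mathbb R^d$ to a separable Hilbert space with $\|Dg\|_{\rm HS}^2\le d$. Examples are the identity, and $\sqrt d$ times any $C^1$ scalar function with Lipschitz constant one. We write $\bar g_{i,k}=\frac1n\sum_l g(U^{(l)}_{i,k})$.

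### 4.2 Kernel and feature space

Define
$$\phi(u)=e^{-\|u\|^2/2}\big(u^{\otimes l}/\sqrt{l!}\big)_{l\ge0}\in\bigoplus_{l\ge0}{\rm Sym}^l(\mathbb R^d).$$
Choose $\rho_i\in\mathbb R^N$ with $\langle\rho_i,\rho_j\rangle=R_{ij}$, and let $\phi_i=\rho_i\otimes\phi$, with values in $\mathcal H=\mathbb R^N\otimes\bigoplus_l{\rm Sym}^l(\mathbb R^d)$. Then $\|\phi_i\|=1$ and each $D\phi_i(u)$ is an isometry. Translations $\phi(\cdot)\mapsto\phi(\cdot+x)$ extend to unitary maps. The prior is realized by
$$f_i(u)=\frac{s}{\sqrt d}W\phi_i(u),\qquad W\psi=\sum_\iota\langle\psi,e_\iota\rangle w_\iota ,\tag{4}$$
where $(e_\iota)$ is the orthonormal monomial basis and the $w_\iota\sim\mathcal N(0,I_d)$ are independent. Almost surely, the series for $f_i$ and its derivatives converge locally uniformly.

Let $J_i(x)$ be the orthogonal projection onto ${\rm span}\{\partial^\alpha\phi_i(x):|\alpha|\le r\}$. At $x=0$, this space is $\rho_i\otimes\bigoplus_{l\le r}{\rm Sym}^l(\mathbb R^d)$. Difference quotients converge to derivatives, so we can fix $h=h(d,r)>0$ such that
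$$\text{every unit vector in the range of }J_i(x)\text{ is within }d^{-1/2}\text{ of }{\rm span}\{\phi_i(x+h\alpha):|\alpha|\le r\}.\tag{5}$$
By translation invariance, $h$ does not depend on $x$.

### 4.3 Preparatory assumptions

**Assumption 2 (Coarse solver).** We have $N\le d$, and each $\mathscr G_i$ is $C^1$ with $\|D\mathscr G_i\|\le L$.

**Assumption 3 (Prior).** The correction is drawn from the prior (2), the parameters $s$ and $R$ are known, and evaluations are exact.

Expectations are taken over the prior and the seeds.

### 4.4 Optimality bounds

Set $\Lambda=L+5s$ and
$$\beta_{i,k}=s^{k+1}\sum_{j=k}^{i-1}\binom jk\Lambda^{j-k},\qquad b_{i,k}=\Big(1+\frac1n\Big)^{k/2}\Big(\beta_{i,k}+e^{-d}\sum_{l\le k}\beta_{i,l}\Big).$$

**Theorem 4 (Optimality of the ensemble mean design).** *Under Assumptions 2 and 3, run Algorithm 1 with $r=0$. For every observable $g$, every $i\le N$ and every $k\ge0$,*
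$$\mathbb E\|\bar g_{i,k}-g(u_i)\|^2\le(1+1/n)\,b_{i,k}^2 .$$
*Moreover, the output $\hat g$ of every $(k,Q)$-algorithm satisfies*
$$\mathbb E\|\hat g-g(u_i)\|^2\ \ge\ \frac{n}{n+1}\,\mathbb E\|\bar g_{i,k}-g(u_i)\|^2-\Big(k\varepsilon\, b_{i,k}+e^{-d}\sum_{l<k}\beta_{i,l}\Big)^2,\tag{6}$$
*where $\varepsilon=\sqrt{(Q+1)/d}+1/\sqrt n$.*

The quantity $\beta_{i,k}\le s^{k+1}\binom{i}{k+1}\max(1,\Lambda)^{i-k-1}$ has the form of the Parareal bound of Gander and Hairer (2008). Apart from the $e^{-d}$ terms, the subtracted quantity in (6) is a fraction $k^2\varepsilon^2$ of the squared error bound. If $L\le1+c/N$ and $s\le c/N$, as is typical on a fixed time horizon, then $\beta_{N,k}\le e^{6c}c^{k+1}/(k+1)!$ uniformly in $N$.

The Gaussian kernel is what makes one evaluation per interval sufficient. For other kernels, such as rescaled Matérn kernels with $\nu>1$, the whole ensemble can be used.

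**Proposition 5 (Other kernels).** *In (4), allow any $C^1$ features with $\|\phi_i\|\le1$ and $\|D\phi_i\|\le1$, such that the series and its first derivatives almost surely converge locally uniformly. Theorem 4 remains true if Step 3 evaluates $f_i$ at all $n$ particles $U^{(l)}_{i,k}$.*

We return to the Gaussian kernel for the rest of the paper.

**Corollary 6 (Parareal as a Bayes rule).** *Under Assumptions 2 and 3, let $r=0$, fix $N,s,L$, and let $d,n\to\infty$. For $i<N$ and $1\le k\le N$,*
$$m_{i+1,k}=\mathbb E[\mathscr G_i(u_i)\mid\mathcal S_k]+\omega_{i,k-1}\,f_i(\bar u_{i,k-1})+o(1)\quad\text{in }L^2,$$
*where $\omega_{i,k}=\mathbb E[e^{-\|u_i-\bar u_{i,k}\|^2/2}\mid\mathcal S_k]$. For $k=0$, the same holds without the second term.*

This is (1) with the coarse solver averaged over the posterior, and with the correction damped according to the previous uncertainty. Of the $kN$ training points, only one enters the correction in the limit.

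**Theorem 7 (Polynomially many evaluations).** *Under Assumptions 2 and 3, run Algorithm 1 with order $r\ge0$. There is $C=C(r,N,s,L)$ such that, for every observable $g$, all $i,k\le N$ and every $(k,Q)$-algorithm,*
$$\mathbb E\|\hat g-g(u_i)\|^2\ \ge\ \mathbb E\|\bar g_{i,k}-g(u_i)\|^2-C\Big(\frac{Q}{d^{r+1}}+\frac1d+\frac1n\Big).$$

### 4.5 Exact optimal error

**Assumption 8 (Linear coarse solver).** Along a sequence of problems with $d\to\infty$ and $N,s,R,L$ fixed, we have $\mathscr G_i(u)=Mu$ with $\|M\|\le L$. The limits
$$\tau_{pq}=\lim d^{-1}{\rm tr}\big((M^p)^\top M^q\big),\qquad \Sigma_0(p,q)=\lim\langle M^pu_0,M^qu_0\rangle$$
exist and are finite for $0\le p,q\le N$.

Write $\exp_r(t)=\sum_{l\le r}t^l/l!$, and define
$$\Psi_r(x,y)=1-e^{-x}\exp_r(x-y),\qquad (\mathcal KX)(i,j)=s^2\sum_{p<i,\;q<j}\tau_{i-1-p,\,j-1-q}\,X(p,q).$$
Define arrays $\Sigma$, $\kappa$ and $V_k$ by
$$\Sigma=\Sigma_0+\mathcal K\kappa,\qquad \kappa(i,j)=R_{ij}\,e^{\Sigma(i,j)-\Sigma(i,i)/2-\Sigma(j,j)/2},$$
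$$V_0=\mathcal K\kappa,\qquad V_k=\mathcal K\big[\kappa\,\Psi_r(V_{k-1},V_k)\big].\tag{7}$$
The operations inside the brackets are entrywise. These recursions are explicit, because $\mathcal K$ refers only to smaller indices.

**Theorem 9 (Optimal error).** *Under Assumptions 3 and 8, let $i,k\le N$. If $n\to\infty$, then Algorithm 1 of order $r$ satisfies $\mathbb E\|\bar u_{i,k}-u_i\|^2\to V_k(i,i)$. Every sequence of $(k,Q)$-algorithms with $Q=o(d^{r+1})$ satisfies $\liminf\mathbb E\|\hat u_i-u_i\|^2\ge V_k(i,i)$.*

For example, $V_1(2,2)=s^2\,\mathbb P({\rm Poisson}(s^2)>r)$ for every $M$. This decreases strictly with $r$, so the exponent $r+1$ in Theorem 7 is sharp.

### 4.6 Optimal speedup and calibration

**Assumption 10 (Transport type).** Assumption 8 holds with $M=aO$, where $a>0$ is fixed, $O$ is orthogonal, and $d^{-1}{\rm tr}(O^p)\to0$ for all $p\ge1$.

The cyclic shift on a periodic grid is an example. Put $A=a^2$ and $B=s^2$. Then $\tau_{pq}=A^p\mathbf 1_{p=q}$, and $v_{i,k}=V_k(i,i)$ satisfies
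$$v_{0,k}=0,\qquad v_{i+1,0}=Av_{i,0}+B,\qquad v_{i+1,k}=Av_{i,k}+B\,\Psi_r(v_{i,k-1},v_{i,k}).\tag{8}$$
Since $\mathbb E\|D\mathscr F_i(u)y\|^2=(A+B)\|y\|^2$, we call the case $A+B>1$ *unstable*.

For a tolerance $v_{\rm tol}>0$, let $K_r(N)=\min\{k:v_{N,k}\le v_{\rm tol}\}$. By Theorem 9, this is the least number of rounds in which any algorithm with $o(d^{r+1})$ evaluations reaches limiting MSE at most $v_{\rm tol}$ at the final time. Thus $N/K_r(N)$ is the optimal speedup, counted in fine solves. Define $K^{\rm P}(N)$ in the same way from the limiting MSE of Parareal.

**Theorem 11 (Optimal speedup).** *Let Assumptions 3 and 10 hold for every $N$. If $A+B\le1$, then $K_0(N)$ is bounded. If $A+B>1$, assume that $v_{\rm tol}<\sup\{y:Ay+B(1-e^{-y})>y\}$. Then the following hold.*

**(i) Sublinear budget.** *As $N\to\infty$, both $K_0(N)/N$ and $K^{\rm P}(N)/N$ tend to $\theta$. Here $\theta=1$ if $B\ge1$. Otherwise, $\theta$ is the unique zero in $(B/(A+B),1)$ of*
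$$\mathcal I(t)=t\log\frac Bt+(1-t)\log\frac{A}{1-t}.$$

**(ii) Polynomial budget.** *If also $A<1$, then both $\liminf_N N/K_r(N)$ and $\limsup_N N/K_r(N)$ equal $(1+o(1))\,r\log r/\log(A+B)$ as $r\to\infty$.*

For $a=1$ and $s=0.1$, the optimal speedup with $o(d)$ evaluations is $1/\theta\approx37$. Within that budget, no way of learning the correction improves on the asymptotic speedup of (1).

**Theorem 12 (The original update rule).** *Under Assumptions 3 and 10, let $\tilde U^{(l)}_{i,k}$ be the particles of the original rule (3), with mean $\tilde u_{i,k}$. If $n\to\infty$, then for $i\le N$ and $1\le k\le N$,*
$$\|\tilde u_{i,k}-u_i\|^2\to v_{i,k}\qquad\text{and}\qquad\frac1n\sum_l\|\tilde U^{(l)}_{i,k}-\tilde u_{i,k}\|^2\to v_{i,k}$$
*in $L^1$, where $v_{i,k}$ is the optimal error (8) with $r=0$.*

Independent draws do not reproduce the posterior for every coarse solver. For $M=I$ and $R_{ij}\equiv1$, formula (7) gives $V_0(i,i)\sim s^2i^2$ as $s\to0$, whereas independent prior draws have total variance $s^2i$.

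## 5. Discussion

Under its own prior and in high dimension, the ensemble mean design loses nothing asymptotically against any $o(d)$ evaluations. The ensemble also has a role beyond reporting uncertainty, since it supplies both the optimal evaluation points and the optimal damping of the correction.

These are average-case results for a prior that spreads the correction over all directions. A particular PDE whose correction has low-dimensional structure may be learned faster. We count only fine solves, assume exact arithmetic, and do not treat estimated hyperparameters. Theorem 4 is non-asymptotic, but Theorem 11 takes $d\to\infty$ before $N\to\infty$. The exact error in the transition between two plateaus remains open.

## Appendix A. Proofs of the theoretical results

Constants $C$ depend only on $r,N,s,L$. We put $\eta=e^{-d}$ and $(Ty)_i=s\sum_{j<i}\Lambda^{i-1-j}y_j$. Omitting the index $i$ denotes the whole sequence, so that $\beta_k=T^{k+1}\mathbf 1$.

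### A.1 Prior results from the literature

We use two Gaussian inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.5; Davidson and Szarek, 2001, Theorem II.13). If $\xi\sim\mathcal N(0,I_d)$ and $H$ is a $C^1$ Hilbert-valued map, then
$$\mathbb E\|H(\xi)-\mathbb EH(\xi)\|^2\le\mathbb E\|DH(\xi)\|_{\rm HS}^2.\tag{9}$$
If $Z$ is a $d\times t$ standard Gaussian matrix and $\lambda\ge0$, then
$$\mathbb E\exp\big(\lambda(\|Z\|-\sqrt d-\sqrt t)\big)\le e^{\lambda^2/2}.\tag{10}$$

We also use adaptive Gaussian conditioning, as in Bolthausen (2014). An *exploration* is a sequence of mutually orthogonal vectors $q_1,q_2,\dots$, each of norm zero or one, such that $q_t$ is measurable with respect to
$$\mathcal T_{t-1}=\sigma(\text{seeds},Wq_1,\dots,Wq_{t-1}).$$
The vectors are finite combinations of features, their derivatives and basis vectors, so $Wq_t$ is defined pathwise. Let $P_t$ project onto ${\rm span}\{q_1,\dots,q_t\}$. Then
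$$\text{given }\mathcal T_t,\quad W\text{ has the law of }WP_t+W'(I-P_t),\tag{11}$$
where $W'$ is an independent copy of $W$. This follows by induction: given $\mathcal T_{t-1}$, the vector $q_t$ is fixed, and restrictions of $W'$ to orthogonal subspaces are independent.

In particular, the nonzero vectors among $Wq_1,\dots,Wq_t$ are columns of a standard Gaussian $d\times t$ matrix, whose other columns we fill in independently. Gram–Schmidt, with zero vectors as padding, turns any adaptive sequence of evaluations into an exploration. Applied to $\mathcal D_k$, (11) shows that the particles of Algorithm 1 are posterior draws of the trajectory.

### A.2 Auxiliary lemmas

Let $\Phi_{ij}=D\mathscr F_{i-1}(u_{i-1})\cdots D\mathscr F_{j+1}(u_{j+1})$, with $\Phi_{i,i-1}=I$. For a random orthogonal projection $P$, put
$$Y_i(P)=s\sum_{j<i}\|\Phi_{ij}\|\,\|P\phi_j(u_j)\|.$$

**Lemma 13.** *There is a random variable $\chi\ge0$ with $\|\chi\|_2\le\eta$ such that*
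$$\|\Phi_{ij}\|\le\Lambda^{i-1-j}(1+\chi),\qquad\|f_j(u_j)\|\le5s(1+\chi).$$
*Also $\mathbb E\chi^p\le C_{p,N}\,\eta^2$ for all $p\ge1$. Consequently, with $y_j=\|P\phi_j(u_j)\|_2$,*
$$\|Y_i(P)\|_2\le\big(T(y+\eta\mathbf 1)\big)_i.\tag{12}$$

*Proof.* Fix $j$. Explore $\phi_0(u_0),\dots,\phi_j(u_j)$ and then the $d$ partial derivatives of $\phi_j$ at $u_j$. This takes at most $2d$ steps. Hence $\|f_j(u_j)\|$ and $\|Df_j(u_j)\|$ are at most $s\|Z_j\|/\sqrt d$, for a standard Gaussian $d\times2d$ matrix $Z_j$.

Let $\zeta=\max_j\|Z_j\|/\sqrt d$. By (10) with $\lambda=5\sqrt d/2$,
$$\mathbb Ee^{5d(\zeta-5)/2}\le Ne^{25d/8-5d(4-\sqrt2)/2}\le e^{-2d}.$$
Take $\chi=(\zeta/5)^N\mathbf 1_{\zeta>5}$. Then $\chi^2\le e^{5d(\zeta-5)/2}$ and $\chi^p\le C_{p,N}e^{5d(\zeta-5)/2}$. The bound on $\Phi_{ij}$ follows from $L+s\zeta\le\Lambda\max(1,\zeta/5)$. Finally, (12) follows from $\|P\phi_j\|\le1$ and Minkowski's inequality. ∎

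The next lemma says that evaluations are informative only to the extent that their features overlap with those of the true trajectory.

**Lemma 14.** *Fix an exploration and $t_0\le t_1\le\infty$, where $P_\infty=I$ and $\mathcal T_\infty=\sigma(\text{seeds},W)$. Let $g$ be a $C^1$ Hilbert-valued map with bounded derivative, possibly depending on $\mathcal T_{t_0}$. Put $X_t=\mathbb E[g(u_i)\mid\mathcal T_t]$. Then*
$$\mathbb E\big[\|X_{t_1}-X_{t_0}\|^2\mid\mathcal T_{t_0}\big]\le\frac1d\,\mathbb E\big[\|Dg(u_i)\|_{\rm HS}^2\,Y_i(P_{t_1}-P_{t_0})^2\mid\mathcal T_{t_0}\big].$$

*Proof.* Given $\mathcal T_{t-1}$, use (11) to write $W=WP_{t-1}+\xi\langle q_t,\cdot\rangle+W'(I-P_t)$, with $\xi\sim\mathcal N(0,I_d)$ independent of $W'$. The derivative of $g(u_i)$ with respect to $\xi$ is
$$D_t=\frac{s}{\sqrt d}\sum_{j<i}\langle q_t,\phi_j(u_j)\rangle\,Dg(u_i)\Phi_{ij}.$$
Apply (9) for fixed $W'$, and Jensen's inequality in $W'$. This gives
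$$\mathbb E[\|X_t-X_{t-1}\|^2\mid\mathcal T_{t-1}]\le\mathbb E[\|D_t\|_{\rm HS}^2\mid\mathcal T_{t-1}].$$
Martingale increments are orthogonal, and Minkowski's inequality gives
$$\sum_{t_0<t\le t_1}\|D_t\|_{\rm HS}^2\le d^{-1}\|Dg(u_i)\|_{\rm HS}^2\,Y_i(P_{t_1}-P_{t_0})^2 .$$
For $t_1=\infty$, continue the exploration through all basis vectors and use martingale convergence. ∎

Put $\gamma_t^2=d^{-1}\mathbb E[Y_i(I-P_t)^2\mid\mathcal T_t]$, so that $\mathbb E\gamma_t^2\le C/d$. Let $P$ be a $\mathcal T_t$-measurable projection of rank at most $Q$. Taking $g$ linear, or $g=P\phi_i$, gives
$$\|{\rm Cov}(u_i\mid\mathcal T_t)\|\le\gamma_t^2,\qquad {\rm tr}\,{\rm Cov}(P\phi_i(u_i)\mid\mathcal T_t)\le Q\gamma_t^2.\tag{13}$$

**Lemma 15.** *Let $z\in\mathbb R^d$ and a Hilbert-valued $X$ be square integrable. Then $\|\mathbb E[z\otimes X]\|^2\le\|\mathbb Ezz^\top\|\,\mathbb E\|X\|^2$. For deterministic $x$, the squared distance from $\mathbb E\phi(x+z)$ to the line $\mathbb R\phi(x)$ is at most $\|\mathbb Ezz^\top\|$.*

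*Proof.* For scalar $X$, apply Cauchy–Schwarz to $\mathbb E\langle y,z\rangle X$ with $\|y\|=1$. Then sum over the coordinates of $X$. For the second claim, translate $x$ to $0$. The squared distance is
$$\sum_{l\ge1}\frac{\|\mathbb E[e^{-\|z\|^2/2}z^{\otimes l}]\|^2}{l!}\le\|\mathbb Ezz^\top\|\;\mathbb E\sum_{l\ge1}\frac{e^{-\|z\|^2}\|z\|^{2l-2}}{l!}\le\|\mathbb Ezz^\top\|.\qquad∎$$

For higher orders we iterate the Poincaré inequality, a device familiar from higher-order concentration (Adamczak and Wolff, 2015).

**Lemma 16.** *Let $\mathcal T$ be a stage of an exploration. Let $x$ be one of the points $\bar u_{i,k}$ or $m_{i,k}$, and let $P$ be a projection of rank at most $Q$. If $x$ and $P$ are $\mathcal T$-measurable, then*
$$\|P(I-J_i(x))\phi_i(u_i)\|_2^2\le C\Big(\frac Q{d^{r+1}}+\frac1d+\|\mathbb E[u_i\mid\mathcal T]-x\|_2^2\Big).$$

*Proof.* Translate $x$ to $0$ and suppress the factor $\rho_i$. Put $z=u_i-x$, $J=J_i(x)$ and $g_j=P(I-J)\nabla^j\phi$, viewed as a tensor-valued map.

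*Step 1: derivatives.* Write $\phi=w\,{\rm Exp}$, with $w(z)=e^{-\|z\|^2/2}$. The tensor $\nabla^j{\rm Exp}(0)$ is $\sqrt{j!}$ times the symmetrization map on $(\mathbb R^d)^{\otimes j}$. It has operator norm $\sqrt{j!}$ and squared tensor norm at most $j!\,d^j$. The tensor $\nabla^lw(0)$ vanishes for odd $l$. For even $l$, it is a signed sum over pairings of products of identity matrices, with squared norm at most $Cd^{l/2}$.

By the Leibniz rule, $\|\nabla^j\phi(0)-\nabla^j{\rm Exp}(0)\|^2\le Cd^{j-1}$. Translations are unitary and $P(I-J)$ is a contraction of rank at most $Q$. Hence, for every $z$ and $j\le r+1$,
$$\|\nabla^j\phi(z)\|^2\le Cd^j,\qquad\|g_{r+1}(z)\|^2\le C(Q+d^r).\tag{14}$$

*Step 2: conditional means.* Let $\mathfrak a$ multiply the degree $l$ component of a vector by $\sqrt l$ and regard it as an element of $\mathbb R^d\otimes{\rm Sym}^{l-1}$. Then $\mathfrak a\phi(z)=z\otimes\phi(z)$. For $j\le r$,
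$$\|(I-J)\psi\|^2\le\sum_l l(l-1)\cdots(l-j)\|\psi_l\|^2=\|\mathfrak a^{j+1}\psi\|^2 .$$
The map $\mathfrak a$ acts degree by degree, so it commutes with derivatives and expectations.

Now $\mathfrak a^{j+1}\nabla^j\phi(z)=\nabla^j(z^{\otimes(j+1)}\otimes\phi(z))$. In each Leibniz term, at least one factor $z$ is not differentiated. After permuting tensor factors, the term has the form $z\otimes X$, with $\|X\|^2\le Cd^j(1+\|z\|)^{2j}$ by (14). Lemma 15 gives
$$\|\mathbb E[g_j(z)\mid\mathcal T]\|^2\le Cd^j\,\|\mathbb E[zz^\top\mid\mathcal T]\|\;\mathbb E[(1+\|z\|)^{2j}\mid\mathcal T].$$

By Lemma 13, $u_i$ is within $C(1+\chi)$ of the coarse trajectory. Each particle has the same law as $u_i$. By Jensen's inequality, $\|z\|\le C(1+\chi')$, where $\chi'$ obeys the same moment bounds as $\chi$. Cauchy–Schwarz shows that $\chi'$ contributes at most $Cd^j\eta$ to the expectation of the last display. Using (13),
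$$\|\mathbb E[g_j(z)\mid\mathcal T]\|_2^2\le Cd^j\big(d^{-1}+\|\mathbb E[z\mid\mathcal T]\|_2^2\big).\tag{15}$$

*Step 3: iteration.* Lemma 14, the bound $Y_i\le C(1+\chi)$ and (14) give
$$\|g_j(z)\|_2^2\le\|\mathbb E[g_j(z)\mid\mathcal T]\|_2^2+\frac Cd\|g_{j+1}(z)\|_2^2+Cd^j\eta^2 .$$
Apply this for $j=0,\dots,r$, and insert (14) and (15). ∎

**Lemma 17.** *Consider an exploration of length $t=o(\sqrt d)$. Let $\Theta$ be a deterministic matrix and $y$ a deterministic vector, both of bounded norm. The suprema of*
$$\big|d^{-1}\langle W\psi,\Theta W\psi'\rangle-d^{-1}{\rm tr}(\Theta)\langle\psi,\psi'\rangle\big|\qquad\text{and}\qquad d^{-1/2}|\langle y,W\psi\rangle|$$
*over $\psi,\psi'$ in the unit ball of the explored span tend to zero in $L^2$.*

*Proof.* Let $Z$ be the associated Gaussian $d\times t$ matrix. The suprema are at most $d^{-1}\|Z^\top\Theta Z-{\rm tr}(\Theta)I\|_{\rm HS}$ and $d^{-1/2}\|Z^\top y\|$. Their second moments are at most $2t^2\|\Theta\|^2/d$ and $t\|y\|^2/d$. ∎

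Lemma 17 also applies to several independent copies of $W$, viewed as one Gaussian operator on a direct sum of copies of $\mathcal H$.

### A.3 Proofs of Theorem 4, Proposition 5 and Theorem 7

Run Algorithm 1 and the competing algorithm on the same $f$. Let $\mathcal A_k$ be generated by $\mathcal S_k$ and the first $k$ rounds of the competitor. Let $\Pi_k$ project onto the span of the features in $\mathcal D_k$. Let $\Pi_k'$ project onto the span of the features evaluated by either algorithm in $k$ rounds.

Then $E_k=\Pi_k'-\Pi_k$ is a projection of rank at most $Q$. The points of a round are chosen before its answers arrive. Therefore $\Pi_{k+1}$ is $\mathcal S_k$-measurable and $E_{k+1}$ is $\mathcal A_k$-measurable. Define
$$p_{i,k}=\|(I-\Pi_k)\phi_i(u_i)\|_2,\qquad\delta_{i,k}=\|E_k\phi_i(u_i)\|_2,$$
and set $\Delta_0=0$ and $\Delta_k=T(\delta_k+\eta\mathbf 1)$ for $k\ge1$.

For fixed $k$, explore first $\mathcal D_k$ and then the first $k$ rounds of the competitor. Both $\mathcal S_k$ and $\mathcal A_k$ are stages of this exploration. For every observable $g$, Lemma 14 and (12) give
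$$\|g(u_i)-\mathbb E[g(u_i)\mid\mathcal S_k]\|_2\le\big(T(p_k+\eta\mathbf 1)\big)_i,\tag{16}$$
$$\|\mathbb E[g(u_i)\mid\mathcal A_k]-\mathbb E[g(u_i)\mid\mathcal S_k]\|_2\le\Delta_{i,k}.\tag{17}$$
For $k=0$, (17) holds because $\mathcal A_0=\mathcal S_0$.

Let $\sigma_g$ denote the left side of (16). Given $\mathcal D_k$, the particles are independent posterior draws, so
$$\|\bar g_{i,k}-\mathbb E[g(u_i)\mid\mathcal S_k]\|_2^2=\sigma_g^2/n,\qquad\|\bar g_{i,k}-g(u_i)\|_2^2=(1+1/n)\sigma_g^2.\tag{18}$$
The output $\hat g$ is $\mathcal A_k$-measurable. By (17) and orthogonality,
$$\mathbb E\|\hat g-g(u_i)\|^2\ge\sigma_g^2-\Delta_{i,k}^2.\tag{19}$$
It remains to bound $\Delta_k$.

**Theorem 4.** Put $c=\sqrt{1+1/n}$. The map $\phi_i$ is 1-Lipschitz and $\phi_i(\bar u_{i,k})$ lies in the range of $\Pi_{k+1}$. By (16) and (18), $p_{k+1}\le c\,T(p_k+\eta\mathbf 1)$. Since $p_0\le\mathbf 1$ and $T(cb_k+\eta\mathbf 1)\le b_{k+1}$, induction gives $T(p_k+\eta\mathbf 1)\le b_k$. This proves the upper bound.

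Let $\gamma$ be the variable in (13) at the stage $\mathcal A_k$. Since $\Pi_k'\ge\Pi_k$, we have $\|\gamma\|_2\le b_{i,k}/\sqrt d$. The conditional variance of $E_{k+1}\phi_i(u_i)$ is at most $Q\gamma^2$. Because $E_{k+1}\phi_i(\bar u_{i,k})=0$, its conditional mean is controlled by Lemma 15 with $z=u_i-\bar u_{i,k}$. Together these give
$$\mathbb E\big[\|E_{k+1}\phi_i(u_i)\|^2\mid\mathcal A_k\big]\le(Q+1)\gamma^2+\|\mathbb E[u_i\mid\mathcal A_k]-\bar u_{i,k}\|^2 .$$
By (17) and (18) for the identity,
$$\delta_{k+1}\le\varepsilon b_k+\Delta_k.\tag{20}$$
Hence $\Delta_{k+1}\le T(\varepsilon b_k+\Delta_k+\eta\mathbf 1)$. Using $Tb_k\le b_{k+1}$, induction yields $\Delta_k\le k\varepsilon b_k+\eta\sum_{l<k}\beta_l$. Now (18) and (19) give (6). ∎

**Proposition 5.** Lemmas 13 and 14 use only the stated properties of the features. The map $\phi_i$ is an observable, and its ensemble average $\bar\phi$ lies in the range of $\Pi_{k+1}$. So (16) and (18) again give $p_{k+1}\le c\,T(p_k+\eta\mathbf 1)$.

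Write $\psi=\phi_i(u_i)$ and apply $E_{k+1}$ to
$$\psi-\bar\phi=(\psi-\mathbb E[\psi\mid\mathcal A_k])+(\mathbb E[\psi\mid\mathcal A_k]-\mathbb E[\psi\mid\mathcal S_k])+(\mathbb E[\psi\mid\mathcal S_k]-\bar\phi).$$
By (13), (17) and (18), the three terms contribute at most $\sqrt{Q/d}\,b_{i,k}$, $\Delta_{i,k}$ and $b_{i,k}/\sqrt n$. This gives (20), and the rest is unchanged. ∎

**Theorem 7.** By (5), $\|E_{k+1}J_i(\bar u_{i,k})\|\le d^{-1/2}$. Apply Lemma 16 with $\mathcal T=\mathcal A_k$, $P=E_{k+1}$ and $x=\bar u_{i,k}$. With (17), (18) and $\sigma_g\le C$, it gives
$$\delta_{i,k+1}^2\le C\big(Qd^{-r-1}+d^{-1}+n^{-1}+\Delta_{i,k}^2\big).$$
Induction over $k\le N$ gives $\Delta_{i,k}^2\le C(Qd^{-r-1}+d^{-1}+n^{-1})$. Conclude with (18) and (19). ∎

### A.4 Proofs of Corollary 6 and Theorem 9

Write $X\approx X'$ if $\|X-X'\|\to0$ in probability. The differences below have uniformly bounded moments of every order, by (10) and Lemma 13. Convergence in probability therefore implies convergence in every $L^p$.

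For $k\ge1$, the projection $\Pi_k$ is $\mathcal S_{k-1}$-measurable and has rank $O(d^r)$. If $d,n\to\infty$, then Lemma 16, (5) and (18) give
$$\Pi_k\phi_i(u_i)\approx J_i(\bar u_{i,k-1})\phi_i(u_i).\tag{21}$$
For a given $k$, let $u'$ be the trajectory generated by $W\Pi_k+W'(I-\Pi_k)$, with a fresh independent $W'$. Given $\mathcal S_k$, the trajectories $u$ and $u'$ are independent and identically distributed.

**Corollary 6.** Split
$$f_i(u_i)=\frac s{\sqrt d}W\Pi_k\phi_i(u_i)+X,\qquad X=\frac s{\sqrt d}W(I-\Pi_k)\phi_i(u_i).$$
For $r=0$, the right side of (21) is $e^{-\|u_i-\bar u_{i,k-1}\|^2/2}\phi_i(\bar u_{i,k-1})$. The scalar factor is $\approx\omega_{i,k-1}$ by Lemma 14. Since $\|W\Pi_k\|/\sqrt d$ has bounded moments, the first term is $\approx\omega_{i,k-1}f_i(\bar u_{i,k-1})$. It vanishes for $k=0$.

Let $X'=sd^{-1/2}W'(I-\Pi_k)\phi_i(u_i')$. Then $\|\mathbb E[X\mid\mathcal S_k]\|_2^2=\mathbb E\langle X,X'\rangle$. Explore $(W,W')$ along $\mathcal D_k$, $u$ and $u'$, in at most $(k+2)N$ steps. The vectors $X$ and $X'$ are images of orthogonal vectors in the explored span. Lemma 17 gives $\mathbb E\langle X,X'\rangle\to0$. ∎

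**Theorem 9.** The lower bound follows from the first claim and Theorem 7. It suffices to prove the first claim for $n=\lceil d^{1/4}\rceil$. Indeed, versions with different $n$ all use $O(d^r)$ evaluations, so Theorem 7 compares them in both directions.

*Step 1: a short exploration.* Realize each particle of iteration $l\le k$ by $W\Pi_l+W''(I-\Pi_l)$, with its own copy $W''$. Regard $W$, $W'$ and all these copies as one Gaussian operator. A particle step applies this operator to a single unit vector, with components $\Pi_l\phi_i(U)$ and $(I-\Pi_l)\phi_i(U)$. The projection $\Pi_l$ is determined by the earlier particles. Thus all particles, together with $u$ and $u'$, are generated by an exploration without seeds, of length at most $((k+1)n+2)N=o(\sqrt d)$.

We have $u_i=M^iu_0+\sum_{p<i}M^{i-1-p}f_p(u_p)$, and similarly for $u'$. Lemma 17 and induction on the indices give
$$\langle u_i,u_j\rangle\approx\Sigma(i,j),\qquad\langle\phi_i(u_i),\phi_j(u_j)\rangle\approx\kappa(i,j).$$
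The same limits hold for $u'$. Lemma 17 also gives
$$\langle u_i-u_i',u_j\rangle\approx\big(\mathcal K(\kappa-\hat\kappa)\big)(i,j),\qquad\hat\kappa(p,q)=\langle\Pi_k\phi_p(u_p'),\phi_q(u_q)\rangle.\tag{22}$$

*Step 2: orthogonality.* By (13), $\langle u_i-m_{i,k},y\rangle\approx0$ whenever $\|y\|$ is bounded in probability and $y$ is conditionally independent of $u$ given $\mathcal S_k$. The same holds with $u$ replaced by $u'$. Also $\bar u_{i,k}\approx m_{i,k}$. Hence, for $\mathcal S_k$-measurable $y$ bounded in probability,
$$\langle u_i-u_i',y\rangle\approx0,\qquad\langle u_i-\bar u_{i,k},u_j-y\rangle\approx\langle u_i-u_i',u_j\rangle.\tag{23}$$

*Step 3: the recursion.* We show that $\langle u_i-u_i',u_j\rangle\approx V_k(i,j)$, by induction on $k$ and then on $i$. For $k=0$, this is (22) with $\Pi_0=0$.

Let $k\ge1$, $p<i$ and $x=\bar u_{p,k-1}$. Relation (21) also holds for $u'$. The formula for $\phi$ then gives
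$$\hat\kappa(p,q)\approx R_{pq}\,e^{-\|u_p'-u_q\|^2/2}\,e^{-t}\exp_r(t),\qquad t=\langle u_p'-x,u_q-x\rangle .$$
By (23) at levels $k-1$ and $k$, and the induction hypotheses,
$$t=\langle u_p-x,u_q-x\rangle-\langle u_p-u_p',u_q-x\rangle\approx V_{k-1}(p,q)-V_k(p,q).$$
Moreover, $\|u_p'-u_q\|^2\approx\|u_p-u_q\|^2+2V_k(p,q)$. Thus $\kappa-\hat\kappa\approx\kappa\,\Psi_r(V_{k-1},V_k)$ at $(p,q)$, and (22) completes the induction.

Finally, (23) with $j=i$ and $y=\bar u_{i,k}$ gives
$$\|u_i-\bar u_{i,k}\|^2\approx V_k(i,i).\tag{24}$$
∎

### A.5 Proof of Theorem 11

On the convex set $0\le y\le x$, we have $\Psi_r(x,y)=1-e^{-y}\,\mathbb P({\rm Poisson}(x-y)\le r)$. Its partial derivatives are $e^{-x}(x-y)^r/r!$ and $e^{-x}\exp_{r-1}(x-y)$, with $\exp_{-1}=0$. Both are nonnegative, and
$$1-e^{-y}\le\Psi_r(x,y)\le\min\big\{1,\ y+x^{r+1}/(r+1)!\big\}.\tag{25}$$
Induction in (8) shows that $v_{i,k}$ is nonincreasing in $k$, nondecreasing in $i$, and zero for $i\le k$.

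If $A+B\le1$ and $r=0$, then $v_{i,k}\le y_k$, where $y_0=1$ and $y_k=1-e^{-y_{k-1}}$. Since $y_k\to0$, $K_0(N)$ is bounded.

Now let $A+B>1$ and $\Gamma(y)=Ay+B(1-e^{-y})$. By (25), $v_{i+1,k}\ge\Gamma(v_{i,k})$. Let $\ell(y)$ be the number of iterations of $\Gamma$ needed to bring $y>0$ above $v_{\rm tol}$. It is finite, by concavity and the condition on $v_{\rm tol}$. Since $\Gamma'(0)=A+B$, we have $\ell(y)\sim\log(1/y)/\log(A+B)$ as $y\to0$.

**Case (i).** The argument follows the usual linearization for spreading speeds (Weinberger, 1982). The function $\mathcal I$ is strictly concave. Its maximum is $\log(A+B)>0$, attained at $B/(A+B)$, and $\mathcal I(1)=\log B$. So $\theta$ is well defined.

Since $\Psi_0(x,y)=1-e^{-x}\le x$,
$$v_{N,k}\le B\sum_{j=k}^{N-1}\binom jkB^kA^{j-k}\le B\sum_{j=k}^{N-1}e^{j\mathcal I(k/j)}.\tag{26}$$
If $\theta<t<1$ and $k\ge tN$, this is at most $BNe^{tN\mathcal I(t)}\to0$. As $K_0(N)\le N$ always, $\limsup K_0(N)/N\le\theta$.

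For the converse, take a rational $t\in(B/(A+B),\theta)$. Write $t=q/p$ with $p$ so large that
$$\binom pqB^qA^{p-q}\ge\frac{e^{p\mathcal I(t)}}{p+1}>1.$$
The map $(y_k)\mapsto(Ay_k+B(1-e^{-y_{k-1}}))$ is monotone on nonnegative sequences. Apply it $p$ times to a sequence with a single nonzero entry $y$, and let $H(y)$ be the entry $q$ places further on. Then $H$ is nondecreasing and $v_{i+p,k+q}\ge H(v_{i,k})$. Also $H(0)=0$ and $H'(0)=\binom pqB^qA^{p-q}>1$.

Choose $y_*\in(0,B]$ with $H(y_*)\ge y_*$. Since $v_{1,0}=B$, we get $v_{1+lp,\,lq}\ge y_*$ for all $l$. Hence $v_{N,lq}>v_{\rm tol}$ whenever $N\ge1+lp+\ell(y_*)$. So $\liminf K_0(N)/N\ge t$, and we let $t\uparrow\theta$.

For Parareal and $k\ge1$,
$$u_i-u^{\rm P}_{i,k}=\sum_{p<i}M^{i-1-p}\big(f_p(u_p)-f_p(u^{\rm P}_{p,k-1})\big).$$
For $k=0$, the subtracted terms are absent. By Lemma 17 and induction, its MSE converges to $v^{\rm P}_{i,k}$, where $v^{\rm P}_{i,0}=v_{i,0}$ and
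$$v^{\rm P}_{i+1,k}=Av^{\rm P}_{i,k}+2B\big(1-e^{-v^{\rm P}_{i,k-1}/2}\big)\le Av^{\rm P}_{i,k}+Bv^{\rm P}_{i,k-1}.$$
So (26) also bounds $v^{\rm P}$. Theorem 9 gives $K^{\rm P}(N)\ge K_0(N)$.

**Case (ii).** If $v_{i,k-1}>v_{\rm tol}$, then
$$v_{i+1,k}\ge B\Psi_r(v_{\rm tol},0)\ge z_r:=Be^{-v_{\rm tol}}v_{\rm tol}^{r+1}/(r+1)!.$$
Hence $v_{i+1+\ell(z_r),k}>v_{\rm tol}$. Starting from $v_{1+\ell(B),0}>v_{\rm tol}$, we obtain
$$\limsup_N N/K_r(N)\le1+\ell(z_r)\sim r\log r/\log(A+B).$$

Conversely, $v_{i,k}\le\bar v:=B/(1-A)$. By (25), $v_{i+1,k}\le(A+B)v_{i,k}+B_rv_{i,k-1}$, with $B_r=B\bar v^r/(r+1)!$. As in (26), for $S\ge1$ and $k=\lceil N/S\rceil$,
$$v_{N,k}\le BN\big(eS\,B_r\,(A+B)^S\big)^k .$$
We have $\log(1/B_r)\sim r\log r$. For any fixed $c\in(0,1)$ and $S=c\,r\log r/\log(A+B)$, the base is therefore less than one when $r$ is large. Then $\liminf_N N/K_r(N)\ge S$. ∎

### A.6 Proof of Theorem 12

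Run Algorithm 1 with $r=0$ and $\lceil d^{1/4}\rceil$ particles, and treat the original algorithm as the competitor. Let $\tilde\Pi_k$ project onto the span of its evaluated features. By Appendix A.3, $\mathbb E[u_i\mid\mathcal A_l]\approx m_{i,l}$ for all $l\le N$. Corollary 6 and (24) give
$$m_{i,0}\approx M^iu_0,\qquad m_{i+1,k}\approx Mm_{i,k}+e^{-v_{i,k-1}/2}f_i(\bar u_{i,k-1}).\tag{27}$$
We show by induction on $k$ that $\tilde u_{i,k}\approx m_{i,k}$ for all $i$. The case $k=0$ follows from (27).

Let $k\ge1$. Apply Lemma 16 with $P=\tilde\Pi_k$, $\mathcal T=\mathcal A_l$ and $x=m_{i,l}$, for both $l=k-1$ and $l=k$. With (24), it gives $\tilde\Pi_k\phi_i(u_i)\approx e^{-v_{i,l}/2}\tilde\Pi_k\phi_i(m_{i,l})$. The range of $\tilde\Pi_k$ contains $\phi_i(\tilde u_{i,k-1})$, and $\tilde u_{i,k-1}\approx m_{i,k-1}\approx\bar u_{i,k-1}$. Comparing the two values of $l$ gives
$$e^{-v_{i,k}/2}\,\tilde\Pi_k\phi_i(m_{i,k})\approx e^{-v_{i,k-1}/2}\phi_i(\bar u_{i,k-1}).\tag{28}$$

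Consider one particle $\tilde U$ of iteration $k$, with noises $\xi_p$, and put
$$y_i=\frac s{\sqrt d}\sum_{p<i}\big(1-e^{-v_{p,k-1}}\big)^{1/2}M^{i-1-p}\xi_p .$$
By (8), $y_i\sim\mathcal N(0,v_{i,k}I/d)$. It is independent of $(m_{i,k},\tilde\Pi_k)$. We claim that $\tilde U_i\approx m_{i,k}+y_i$, which is clear for $i=0$.

Assume the claim for $i$. The rank of $\tilde\Pi_k$ is bounded. So (9) and Lemma 15, applied to $y_i$, give
$$\tilde\Pi_k\phi_i(\tilde U_i)\approx\tilde\Pi_k\phi_i(m_{i,k}+y_i)\approx e^{-v_{i,k}/2}\,\tilde\Pi_k\phi_i(m_{i,k}).$$
By (28), $\tilde\Pi_k\phi_i(\tilde U_i)\approx e^{-v_{i,k-1}/2}\phi_i(\bar u_{i,k-1})$. Both vectors lie in the range of $\Pi_k'$, and $\|W\Pi_k'\|/\sqrt d$ has bounded moments. The coefficients in (3) therefore satisfy
$$\mu_{i,k}(\tilde U_i)\approx e^{-v_{i,k-1}/2}f_i(\bar u_{i,k-1}),\qquad d\,\sigma_{i,k}^2(\tilde U_i)\approx s^2\big(1-e^{-v_{i,k-1}}\big).$$
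With (27), this proves the claim for $i+1$.

The claim holds in $L^2$, uniformly over the exchangeable particles. Averaging gives $\tilde u_{i,k}\approx m_{i,k}$, which closes the induction. It also shows that the ensemble spread has the same limit as $\frac1n\sum_l\|y_i^{(l)}\|^2$, namely $v_{i,k}$. Finally, $\|\tilde u_{i,k}-u_i\|^2\approx v_{i,k}$ by (24). ∎
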